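# Truthful-in-Expectation Distributed Stable Matching for Common Preferences in Time Independent of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that one side of a matching market ranks the other by a common list with $S$ classes of tied agents. Hirvonen and Ranjbaran gave a truthful distributed mechanism that finds a stable matching in such a market in $O(S\Delta+\log^* n)$ rounds, where $\Delta$ is the product of the maximum degrees of the two sides. The term $\log^* n$ pays for a coloring that is not needed if incentives are ignored. We ask whether incentives force the running time to depend on $n$.

The answer depends on the incentive guarantee. We give a randomised LOCAL mechanism that always stops in $O(S\Delta)$ rounds, always outputs a stable matching, and is exactly truthful in expectation for the proposing side. In contrast, a mechanism that resists collusion by two agents, for every outcome of its randomness, needs $\Omega(\log^* n)$ rounds even on paths. We also show that $\Omega(S\Delta)$ rounds are necessary, even without incentives, when the receiving side has maximum degree two and $n$ is large enough.

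## 1 Introduction

A distributed mechanism has to meet two requirements. Each agent must compute its outcome from nearby information, and no agent should benefit from misreporting its input. We study how much the second requirement adds to the cost of the first.

In stable matching, *clients* are matched to *providers* so that no client and provider would both rather be matched with each other. The deferred acceptance algorithm [13] finds such a matching and is truthful for the clients [10, 24], but the problem is global [12]. Hirvonen and Ranjbaran [16] showed that it becomes local when the providers have *common preferences* with few classes. Their mechanism breaks the ties inside each class with a graph coloring and then runs deferred acceptance.

Stability alone does not require the coloring. The classes can be served one by one, with every provider permanently accepting one of the first proposals it receives. The running time of this procedure does not depend on the size of the network, but it rewards a client for skipping a contested favourite. The coloring removes this reward at a cost of $\Theta(\log^* n)$ rounds. Does every truthful mechanism have to pay this cost?

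### 1.1 Our contribution

We consider one-to-one matching. Let $S$ be the number of preference classes, let $\Delta_C$ and $\Delta_P$ be the maximum degrees of the clients and the providers, and put $\Delta=\Delta_C\Delta_P$. Our main result is that the dependence on $n$ can be removed for clients who maximise expected utility.

**Theorem 1 (Informal, Theorem 4).** *For one-sided common preferences there is a randomised LOCAL mechanism that always outputs a stable matching in $O(S\Delta)$ rounds. It is truthful in expectation for the clients and treats identical clients equally.*

None of these guarantees has an error term. This is the difficulty, because a coloring algorithm that runs for a bounded time fails somewhere in a large network. We serve the clients at those places with the manipulable procedure above, which slightly distorts the matching probabilities. We then cancel the distortion exactly, using the executions in which the coloring succeeds. A randomly selected client simulates a failure at its own position and applies the opposite change to the real matching.

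The next result shows that the dependence on $n$ returns under a stronger guarantee, which the mechanisms of [16] provide.

**Theorem 2 (Informal, Theorems 5 and 6).** *Let $S=1$ and $\Delta_C=\Delta_P=2$. A deterministic truthful mechanism can find a stable matching in $O(1)$ rounds. If no pair of clients may gain by colluding, for any outcome of the randomness, then $\Omega(\log^* n)$ rounds are needed.*

Finally, the number of classes and the client degree must appear as a product.

**Theorem 3 (Informal, Theorem 7).** *For $\Delta_P=2$ and $\Delta_C\ge3$, finding a stable matching with high probability requires $\Omega(\min\{S\Delta,\log_\Delta\log n\})$ rounds, even without incentives.*

Hence, for $\Delta_P=2$ and $S\Delta=O(\log_\Delta\log n)$, the complexity is $\Theta(S\Delta)$ with truthfulness in expectation and $\Theta(S\Delta+\log^* n)$ with resistance to collusion. Our mechanism is optimal in the first case and that of [16] in the second.

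Truthfulness in expectation is weaker than the universal truthfulness proved in [16]. Whether universal truthfulness for single clients requires $\Omega(\log^* n)$ rounds at degrees above two remains open, as does the optimal dependence on $\Delta_P$. Our main mechanism uses large messages and heavy local computation. It keeps its running time in the CONGEST model when $\Delta$ is constant.

### 1.2 Related work

Common preferences were studied by Irving, Manlove, and Scott [19] as master lists. The closest work to ours is [16], where every mechanism has an additive term of $\log^* n$ or more. In a later paper on mechanisms with payments, Hirvonen and Ranjbaran [17] ask whether truthfulness has a cost in locality for any natural problem. Theorem 2 exhibits such a cost for resistance to collusion.

Floréen, Kaski, Polishchuk, and Suomela [12], Ostrovsky and Rosenbaum [23], and Chang and Chatterjee [7] give fast algorithms for general preferences. The last of these takes constant time with shared randomness. All three allow some blocking pairs. Hassidim, Mansour, and Vardi [15] simulate random serial dictatorship in the local computation model for short random preference lists.

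Our mechanism has several known ingredients. The manipulable procedure is a variant of the Boston mechanism [2]. That its outcome is also the outcome of some serial dictatorship is an instance of the characterisation of efficient matchings in [1]. Holroyd and Liggett [18] and Akbari et al. [3] showed that the *distribution* of a proper coloring can be local even though sampling it takes $\Omega(\log^* n)$ rounds. We use an elementary version of this phenomenon, based on the short locally unique identifiers of Chang, Kopelowitz, and Pettie [8].

In centralised mechanism design, Dobzinski and Dughmi [9] separated truthfulness in expectation from universal truthfulness. Small incentive errors have been removed by mixing in a second mechanism [22] and by exact sampling [11]. We are not aware of an earlier local correction that keeps every outcome feasible and stable.

The maximal matching lower bound of Balliu et al. [4] applies to stable matching, but it does not grow with $S$ and needs large degrees on both sides. Our proof of Theorem 3 adapts the round elimination argument of Brandt et al. [6] for sinkless orientation. We combine it with a chain argument of the kind used for greedy coloring [14].

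## 2 Background and definitions

### 2.1 Distributed algorithms

We use the LOCAL model [20]. The $n$ nodes of a network have unique identifiers from $\{1,\dots,n^3\}$ and exchange messages with their neighbours in synchronous rounds. After $T$ rounds, the output of a node is a function of the inputs, identifiers, and random tapes within distance $T$. The CONGEST model limits messages to $O(\log n)$ bits.

Local computation is free. In particular, a node can sample exactly from any finite distribution with rational probabilities. Our lower bounds allow the nodes to know $n$.

### 2.2 Stable matching and serial dictatorship

The model is that of [16]. The *matching graph* $G=(C\cup P,E)$ is bipartite, with clients $C$ and providers $P$. The communication network is $G$ together with an edge between any two clients that share a provider. The nodes know $S$, $\Delta_C$, and $\Delta_P$, and we assume $\Delta\ge2$.

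Each client $v$ has a *class* $s(v)\in\{1,\dots,S\}$. Providers prefer smaller classes and are indifferent within a class. Each client has a strict order over its providers and prefers all of them to being unmatched. A matching is *stable* if there is no edge $\{v,p\}$ such that $v$ prefers $p$ to its match and $p$ is unmatched or matched to a client of a class larger than $s(v)$.

In a *serial dictatorship*, the clients take their favourite free providers one at a time in a given order. If the order respects the classes, the result is stable. Deferred acceptance with strict common preferences computes exactly this matching [16].

### 2.3 Mechanism design

The preference orders of the clients are the only private information. Each client reports an order, after which the algorithm is executed faithfully. We use three incentive guarantees.

- A mechanism is *truthful in expectation* if, for every $k$ and all reports of the others, the true report maximises the probability that a client receives one of its $k$ best providers. The truth then maximises expected utility for every utility function consistent with the client's order.
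- It is *universally truthful* if, for all fixed identifiers, tapes, and reports of the others, no client can improve its output by lying.
- It is *truthful for pairs* if, for all fixed identifiers, tapes, and reports of the others, no set of at most two clients can change its reports so that one member gains and no member loses.

Each guarantee implies the previous one. A serial dictatorship whose order does not depend on the reports satisfies all three, since the first client whose match changes is a liar who becomes worse off.

## 3 Fast and fair matching in time independent of the network size

We serve the classes in increasing order, and matches are never revoked. Fix a class $K$ and the set of providers that the earlier classes have left free.

The *conflict graph* $H$ has node set $K$, and two clients are adjacent if they share a provider in $G$. All distances in this section are measured in $H$. Its maximum degree is at most $\Delta-1$, so a ball of radius $j$ contains at most $\Delta^j$ clients. Put $r=6\Delta$, and let $B_z$ be the ball of radius $2r$ around client $z$.

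### 3.1 Two subroutines

A *schedule* on $U\subseteq K$ is a map $\tau\colon U\to\{1,\dots,2\Delta\}\cup\{\infty\}$ under which adjacent clients never have the same finite value.

The subroutine *scheduled proposals* takes $U$, $\tau$, and a fixed matching $M_0$ of some clients of $K\setminus U$ to free providers. The providers covered by $M_0$ count as taken. In each step $i=1,\dots,3\Delta$:

1. A client $v\in U$ is active if $\tau(v)=i$. It is also active if $\tau(v)=\infty$, $i>2\Delta$, and $v$ is unmatched.
2. Every active client proposes to its favourite free provider, if it has one.
3. Every provider that receives proposals permanently accepts the one with the smallest identifier.

**Lemma 1.** *Fix the instance, the identifiers, and the reports.*

*(a) The outcome of scheduled proposals is that of a serial dictatorship of $U$, started from $M_0$, in some order. If $\tau$ is finite everywhere, any order by increasing $\tau$ will do.*

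*(b) The match of a client is determined by the restrictions of $U$, $\tau$, and $M_0$ to the clients within distance $r$.*

*Proof.* Clients with the same finite time share no provider, so they might as well choose one after another. This gives the second claim of (a).

A rejected client loses one of its free providers. The clients with time $\infty$ have $\Delta\ge\Delta_C$ attempts, so at the end no unmatched client of $U$ has a free provider. Order the matched clients by the step in which they were accepted, and put the unmatched clients last. By induction, the providers that are free at the turn of a matched client include its match and were all free at the start of its step. It therefore chooses the same provider. The remaining clients find no free provider.

For (b), the proposal of a client depends on the current matches of its neighbours, and its acceptance depends on their proposals. Each of the $3\Delta$ steps thus extends the dependence by distance at most two. ∎

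**Lemma 2.** *For every $Q$ there is a randomised algorithm with running time $t=O(\Delta+\log^*Q)$ that uses no identifiers and does the following. Given a proper $Q$-coloring of a graph of maximum degree less than $\Delta$, it always outputs a proper $\Delta$-coloring. The distribution of the output is invariant under permutations of the $\Delta$ colors.*

*Proof.* The algorithms of Linial [20] and of Barenboim, Elkin, and Goldenberg [5] reduce a proper $Q$-coloring of such a graph to a proper $\Delta$-coloring in $O(\Delta+\log^*Q)$ rounds, with every node acting only on colors.

We then go through the resulting color classes in order. Each node picks its final color uniformly from those colors in $\{1,\dots,\Delta\}$ that no neighbour has yet picked as final. Such a color always exists, and the rule treats all final colors alike. ∎

### 3.2 Our algorithm

The algorithm has a fairness parameter $0<\delta\le1$. Set
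$$N=\Delta^{4r+1},\qquad \kappa=\frac1{\lceil 4\Delta N/\delta\rceil},\qquad Q=\max\Bigl\{\frac{4\Delta\, N!}{\kappa},\;2^{c\Delta^2}\Bigr\},$$
and let $t$ be the running time from Lemma 2. We have $(4r+2t)\log\Delta=O((\Delta+\log^*Q)\log\Delta)$, so a sufficiently large integer constant $c$ ensures
$$Q\ge\Delta^{4r+2t}.\tag{1}$$
Moreover, $\log^*Q=O(\log^*(\Delta/\delta))$, and hence $t=O(\Delta+\log^*(1/\delta))$.

The first two phases ignore the reports and are run by all classes in parallel. The last two are run for one class at a time.

1) Every client draws a uniform label from $\{1,\dots,Q\}$. It is *bad* if a neighbour draws the same label, and *good* otherwise. The good clients apply Lemma 2 to the subgraph they induce and obtain a coloring $\phi$.

2) Every client independently becomes a candidate with probability $\kappa$. A candidate is a *centre* if no bad client and no other candidate lies within distance $4r+1$.

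3) Every centre $z$ draws a uniformly random order of $B_z$. It applies a *correction* that may replace this order, and then runs the serial dictatorship of $B_z$.

4) The clients outside these balls run scheduled proposals. A good client $v$ has time $\phi(v)$ and a bad client has time $\infty$.

The balls of distinct centres are at distance at least two, so they share no provider and phase 3 is well defined.

The correction makes the algorithm imitate an *ideal mechanism*, which is never executed. By (1), the clients can be labelled greedily from $\{1,\dots,Q\}$ so that distinct clients within distance $4r+2t$ have distinct labels. Fix such a labelling, independently of the reports, and apply a uniformly random permutation of $\{1,\dots,Q\}$. Call the result $\zeta$. It has the following property:

$(\ast)$ *On every ball of radius $2r+t$, the labelling $\zeta$ is a uniformly random injection into $\{1,\dots,Q\}$.*

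Let $\psi$ be the coloring of $H$ that Lemma 2 computes from $\zeta$ with fresh randomness. The ideal mechanism differs from our algorithm in two ways. It makes no corrections, and it gives each bad client $v$ the time $\Delta+\psi(v)$. By Lemma 1(a), it is a serial dictatorship in a random order that does not depend on the reports.

**Lemma 3.** *There is a correction rule under which, for all reports, every edge incident to $K$ is matched with the same probability in our algorithm and in the ideal mechanism. To apply it, a centre $z$ needs only the graph $H$ within distance $O(r+t)$ and the identifiers, reports, and free providers of the clients in $B_z$.*

Lemma 3 yields our main theorem.

**Theorem 4.** *For every $0<\delta\le1$ there is a randomised LOCAL mechanism for stable matching with common provider preferences that always stops in $O(S\Delta+\log^*(1/\delta))$ rounds and always outputs a stable matching. It has the following properties.*

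*(P1) It is truthful in expectation for the clients.*

*(P2) Two clients with the same class, providers, and report have the same distribution of matches.*

*(P3) For each class there is a random order of its clients, independent of the reports, with the following property. Given the matches of the earlier classes, the match of each client is distributed as in the serial dictatorship in this order. Restricted to the neighbours of any one provider, the order is within total variation distance $\delta$ of uniform.*

*(P4) For each client, with probability at least $1-\delta$ the random tapes are such that the truth is a dominant strategy for that client.*

*Proof.* Phases 1 and 2, together with collecting the required part of $H$, take $O(r+t)$ rounds. Phases 3 and 4 take $O(r)$ rounds per class. By Lemma 1(a), every execution produces the outcome of a serial dictatorship that respects the classes, so the output is stable.

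The providers left free for class $K$ depend on neither the reports nor the randomness of $K$. Condition on them. Lemma 3 then gives the first claim of (P3). Since the ideal mechanism is universally truthful, it also gives (P1).

Exchanging the two clients of (P2) is an automorphism of the instance. The outcome of the ideal mechanism does not depend on identifiers. By Lemma 1(b), the match of a client depends on $\zeta$ only within distance $r+t$, where the distribution of $\zeta$ is given by $(\ast)$. The two matches are therefore equally distributed in the ideal mechanism, and by Lemma 3 also in ours.

Call a client *ordinary* if it is good and lies in the ball of no centre. This depends only on the labels and the choice of candidates. A client fails to be ordinary with probability at most
$$\Delta/Q+N\kappa\le2N\kappa\le\delta/\Delta.$$
An ordinary client receives its favourite among the providers that are free at its time, and its report is not used before then. This proves (P4).

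Finally, the neighbours of a provider in $K$ form a clique of at most $\Delta$ clients. With probability at least $1-\delta$ they are all ordinary. Given any labels and candidates for which this holds, Lemma 2 implies that $\phi$ orders them uniformly. This completes (P3). ∎

Any constant $\delta$ gives Theorem 1. For constant $\Delta$ and $\delta$, all messages have $O(\log n)$ bits.

### 3.3 Proof of Lemma 3

We identify a matching with its indicator vector in $\mathbb R^E$. We first write the error of the uncorrected algorithm as a sum of local terms, one for each client. We then let each client cancel its own term.

For $z\in K$, define the schedule $\tau_z^-$ on $K$ by
$$\tau_z^-(v)=\begin{cases}\phi(v)&\text{if $v$ is good,}\\ \Delta+\psi(v)&\text{if $v$ is bad and }\mathrm{id}(v)<\mathrm{id}(z),\\ \infty&\text{otherwise.}\end{cases}$$
Define $\tau_z^+$ in the same way with $\le$ in place of $<$. The two schedules coincide if $z$ is good, and otherwise they differ only at $z$.

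Let $M_z^-$ and $M_z^+$ be the outcomes of scheduled proposals under these schedules when $U=B_z$ and $M_0$ is empty.

**Lemma 4.** *The matchings $M_z^-$ and $M_z^+$ differ only at clients within distance $r$ of $z$. A provider adjacent to a client of $K\setminus B_z$ is covered by both or by neither.*

*Proof.* The first claim follows from Lemma 1(b). A client of $B_z$ that shares a provider with a client of $K\setminus B_z$ is at distance $2r$ from $z$, so it has the same match in both. ∎

Let $X^0$ be the matching of $K$ computed by our algorithm without corrections. Let $X^*$ be the matching computed by the ideal mechanism from the same random choices.

**Lemma 5.** *For every outcome of the randomness,*
$$X^*-X^0=\sum_{z\text{ bad}}\bigl(M_z^+-M_z^-\bigr).$$

*Proof.* Write $X(\tau)$ for the outcome of the uncorrected phase 3 followed by phase 4 with the times given by $\tau$. List the clients as $z_1,\dots,z_m$ by increasing identifier. Then $X(\tau^-_{z_1})=X^0$, $X(\tau^+_{z_m})=X^*$, and $\tau^+_{z_i}=\tau^-_{z_{i+1}}$. Hence
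$$X^*-X^0=\sum_{z\text{ bad}}\bigl(X(\tau_z^+)-X(\tau_z^-)\bigr).$$

Fix a bad client $z$. No centre lies within distance $4r+1$ of $z$, so all of $B_z$ takes part in phase 4.

If $v$ is within distance $r$ of $z$, then the ball of radius $r$ around $v$ lies in $B_z$. By Lemma 1(b), $v$ has the same match in $X(\tau_z^\pm)$ as in $M_z^\pm$. If $v$ is farther away, both $X(\tau_z^+)-X(\tau_z^-)$ and $M_z^+-M_z^-$ vanish on its edges, by Lemmas 1(b) and 4. The two differences are therefore equal. ∎

Let $\beta_z$ be the probability that $z$ is bad, and let $\pi_z$ be the probability that it is a centre. Union bounds give
$$\beta_z\le\frac\Delta Q\le\frac{\kappa}{4\,N!},\qquad \pi_z\ge\kappa\Bigl(1-N\kappa-\frac{N\Delta}Q\Bigr)\ge\frac\kappa2 .$$
Since $|B_z|\le N$, the number
$$\gamma_z=\frac{\beta_z\,|B_z|!}{\pi_z}$$
is at most $1/2$.

**The correction rule.** Let $\sigma$ be the uniform order drawn by centre $z$. If $\beta_z=0$, the centre keeps $\sigma$. Otherwise it does the following with fresh private randomness.

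1. It samples a pair $(\hat M_z^-,\hat M_z^+)$ from the distribution of $(M_z^-,M_z^+)$ conditioned on $z$ being bad.
2. It finds the lexicographically first orders $\sigma^-$ and $\sigma^+$ of $B_z$ whose serial dictatorships give $\hat M_z^-$ and $\hat M_z^+$. These exist by Lemma 1(a).
3. If $\sigma=\sigma^-$, then with probability $\gamma_z$ it *switches* to $\sigma^+$. In all other cases it keeps $\sigma$.

*Proof of Lemma 3.* We first check that the rule is local. The event that $z$ is a centre, the set of bad clients in $B_z$, and the values of $\phi$ on $B_z$ are functions of independent random choices within distance $O(r+t)$. The values of $\psi$ on $B_z$ are functions of such choices and of $\zeta$ on the ball of radius $2r+t$. By $(\ast)$, the centre knows the distribution of this part of $\zeta$ without knowing the greedy labelling. It can therefore compute $\beta_z$, $\pi_z$, and the distribution in step 1 by enumeration. All these probabilities are rational.

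Let $X$ be the matching of $K$ computed with corrections. A switch at $z$ changes the matching of $B_z$ from $\hat M_z^-$ to $\hat M_z^+$. By Lemma 4, it does not change which providers are free for any other client of $K$. It thus affects neither the other balls nor phase 4, and
$$X-X^0=\sum_{z\text{ switches}}\bigl(\hat M_z^+-\hat M_z^-\bigr).$$

We may assume that every client with $\beta_z>0$ draws its sample in advance. The sample is independent of $\sigma$ and of the event that $z$ is a centre. Given the sample, $z$ switches with probability
$$\pi_z\cdot\frac1{|B_z|!}\cdot\gamma_z=\beta_z.$$
Consequently,
$$\mathbb E[X-X^0]=\sum_{z:\,\beta_z>0}\beta_z\,\mathbb E\bigl[M_z^+-M_z^-\mid z\text{ is bad}\bigr]=\mathbb E[X^*-X^0],$$
where the last equality is Lemma 5. Hence $\mathbb E[X]=\mathbb E[X^*]$. ∎

## 4 The cost of resisting collusion

Our algorithm reproduces the matching probabilities of a serial dictatorship without sampling its order. We now show that actually running a serial dictatorship in a report-independent order is slower. The same holds for every other stable mechanism that is truthful for pairs.

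### 4.1 Lower bound for pairs

**Theorem 5.** *A LOCAL mechanism that is truthful for pairs and outputs a stable matching with probability at least $1-1/n$ requires $\Omega(\log^* n)$ rounds, even if $S=1$ and $\Delta_C=\Delta_P=2$.*

Suppose that the mechanism runs in $T\ge1$ rounds, and put $\ell=10T$. Consider a path with clients $1,\dots,\ell$ and providers $p_0,\dots,p_\ell$, padded to size $n$ with isolated nodes. Client $i$ has *left* provider $p_{i-1}$ and *right* provider $p_i$. For $0\le j\le\ell$, let $x^j$ be the profile in which clients $1,\dots,j$ prefer right and the others prefer left.

**Lemma 6.** *Fix identifiers and tapes for which the mechanism outputs a stable matching on each of $x^0,\dots,x^\ell$. Call client $i$ marked if it is unmatched under $x^i$. Then no two consecutive clients are marked, and some client in $\{4T+1,\dots,6T\}$ is marked.*

*Proof.* The profiles $x^{i-1}$ and $x^i$ differ only in the report of $i$. By truthfulness, $i$ is matched under both or under neither. If $i$ and $i+1$ were marked, both would therefore be unmatched under $x^i$. Then $p_i$ would be free, contradicting stability.

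Under $x^\ell$, stability forces client $\ell$ to receive $p_\ell$, then client $\ell-1$ to receive $p_{\ell-1}$, and so on. Likewise, every client receives its left provider under $x^0$. Under $x^{5T}$, client $4T$ has the same view as under $x^\ell$, and client $6T+1$ has the same view as under $x^0$. They receive $p_{4T}$ and $p_{6T}$. This leaves $2T-1$ providers for the $2T$ clients between them, so one of these clients, say $u$, is unmatched.

We show that $u$ stays unmatched as the index of the profile moves from $5T$ to $u$. Suppose that $u$ is unmatched under $x^k$.

- If $k=u-1$, then $u$ is unmatched under $x^u$ by the first paragraph.
- Let $k<u-1$. By stability, $p_{u-1}$ is held by client $u-1$. That client prefers left, so $p_{u-2}$ is held by client $u-2$, and so on. In particular, client $k+1$ holds its right provider. Under $x^{k+1}$ this provider is its favourite and it could obtain it by lying, so it receives it there too. If $u$ were matched under $x^{k+1}$, the pair $\{k+1,u\}$ would gain by deviating from $x^k$. Hence $u$ is unmatched under $x^{k+1}$.
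- Let $k>u$. Symmetrically, clients $u+1,\dots,k$ hold their left providers, and client $k$ keeps its match under $x^{k-1}$. Truthfulness for the pair $\{k,u\}$ implies that $u$ is unmatched under $x^{k-1}$.

Thus $u$ is unmatched under $x^u$, so it is marked. ∎

*Proof of Theorem 5.* Naor [21] showed that 3-coloring an oriented ring of $m$ nodes with success probability above $1/2$ requires $\Omega(\log^* m)$ rounds. Assume that $T\le\log^* n$, and take $m=\lfloor n^{1/3}\rfloor$.

Each ring node simulates one client and its right provider, and draws uniform identifiers and tapes for both. In $O(T)$ rounds it computes the output of its client under the profile in which that client and those to its left prefer right, while those to its right prefer left. It marks itself if the output is "unmatched".

Consider any $\ell$ consecutive nodes and the path instance they define. With probability at least $1-(\ell+2)/n$, the identifiers are distinct and the hypothesis of Lemma 6 holds. The clients at positions $4T+1,\dots,6T$ cannot see the ends of the path, so their marks agree with those of the lemma.

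By a union bound over the $m$ windows, with probability $1-o(1)$ the marked nodes form an independent set that meets every window. Give them color 3. Give every other node color 1 or 2 according to the parity of its distance from the preceding marked node. This is a proper coloring computed in $O(T)$ rounds, so $T=\Omega(\log^* n)$. ∎

### 4.2 Single clients on paths and cycles

Theorem 5 becomes false if only single clients may deviate.

**Theorem 6.** *If $\Delta_C,\Delta_P\le2$, there is a deterministic mechanism for stable matching with common provider preferences that is truthful for the clients and runs in $O(S)$ rounds in the CONGEST model.*

*Proof.* We serve the classes in order and delete the providers taken by earlier classes. Two clients of the current class are neighbours if they share a remaining provider. A client is *early* if no neighbour has a smaller identifier. It is *late* if it is not early and no neighbour has a larger identifier. Each of these two sets is independent. The early clients choose first and the late clients choose last.

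The other clients form mutually non-adjacent paths $v_1,\dots,v_k$ with increasing identifiers. Each $v_i$ has a *back* provider, shared with its smaller neighbour, and a *forward* provider. Let $a_i\in\{\mathsf B,\mathsf F\}$ indicate which of the two it reports first, and set $a_0=\mathsf F$.

On each path we run the serial dictatorship in the order $v_1,\dots,v_k$, with one modification. Whenever $2\le i<k$ and $(a_{i-2},a_{i-1})=(\mathsf F,\mathsf B)$, clients $v_i$ and $v_{i+1}$ exchange places, and we call $v_{i+1}$ *promoted*. These exchanges are disjoint. A promoted client precedes both of its neighbours and so receives its first choice.

The outcome is that of a serial dictatorship, so it is stable. The clients preceding $v_j$, and their order, depend only on $a_1,\dots,a_{j-1}$. Thus no client can influence which providers are free at its turn, and the mechanism is truthful.

It remains to compute these free providers in constant time. The forward provider of $v_j$ is taken before its turn exactly when $v_{j+1}$ is promoted and $a_{j+1}=\mathsf B$. For the back provider, use the first of the following cases that applies.

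1. If $j=1$, its status is known from the early clients.
2. If $v_j$ is promoted, it is free.
3. If $a_{j-1}=\mathsf F$, it has been taken by $v_{j-1}$.
4. If $j\ge4$ and $a_{j-3}=a_{j-2}=a_{j-1}=\mathsf B$, it is free. Indeed, the third client of a maximal run of $\mathsf B$ reports is promoted and takes its back provider. By induction, so does every later client of the run, including $v_{j-1}$.

If no case applies, the status is determined by the choice of $v_{j-1}$. The run of $\mathsf B$ reports containing $a_{j-1}$ then starts at $j-1$ or $j-2$, and its first client falls under one of cases 1–3. The recursion therefore has depth at most two. ∎

## 5 Lower bound without incentives

In this section we show that the time spent on different classes adds up.

**Theorem 7.** *Let $\Delta_P=2$ and $\Delta_C=D\ge3$. A randomised LOCAL algorithm that finds a stable matching with probability at least $1-1/n$, for common provider preferences with $S$ classes, requires at least*
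$$\min\bigl\{S(D-1),\ \tfrac12\log_D\log n\bigr\}-O(1)$$
*rounds.*

### 5.1 The construction

Put $d=D-2$. We define a tree $\mathcal T$ whose vertices are the clients and whose edges are the providers. A vertex of class $i$ has the following edges, listed from best to worst:

- an *up* edge to a vertex of class $i-1$, if $i>1$;
- *inner* edges of colors $1,\dots,d$ to vertices of class $i$;
- a *down* edge to a vertex of class $i+1$, if $i<S$.

An inner edge has the same color at both ends. The automorphisms of $\mathcal T$ that preserve classes and colors act transitively on each class. Let $L=S(d+1)-1$.

**Lemma 7.** *Let $v$ be a vertex and let $R<L$. In the instance formed by the clients within distance $R$ of $v$ in $\mathcal T$ and all their providers, every stable matching matches $v$.*

*Proof.* If $s(v)<S$, then $v$ is the best client of its down edge, so it is matched.

Suppose that $s(v)=S$ and that $v$ is unmatched. By stability, an edge that a client prefers to its match is held by the other endpoint. Thus the edge of color $d$ at $v$ is held by a neighbour $v_1$. The edge of color $d-1$ at $v_1$ is held by a further vertex $v_2$, and so on, until $v_d$ holds an edge of color 1.

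If $S>1$, the up edge of $v_d$ is held by a vertex $v_{d+1}$ of class $S-1$. This is the worst edge of $v_{d+1}$, so the argument repeats from there. Continuing down to class 1 gives a path $v,v_1,\dots,v_L$ of clients of the instance. This contradicts $R<L$. ∎

Give the vertices of $\mathcal T$ independent and identically distributed seeds. A *rule of radius $k$* lets every vertex $v$ choose an incident edge $f(v)$ as a function of the seeds within distance $k$. We require it to commute with the automorphisms above. Its *error* is the maximum, over all edges, of the probability that both endpoints choose that edge.

**Lemma 8.** *If a rule of radius $k$ has error at most $\varepsilon>0$, then $7\varepsilon^{(3D)^{-k}}\ge D^{-2}$.*

*Proof of Theorem 7.* Let the algorithm run in $T$ rounds. We may assume that $T+3<L$ and $D^{T+6}\le n$, since otherwise the bound holds. Let $I_v$ be the instance of Lemma 7 with $R=T+3$. It has at most $D^{T+6}$ nodes, and we pad it to size $n$.

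We run the algorithm on $\mathcal T$ with independent uniform identifiers and tapes. A client reads these from its seed. A provider obtains them by adding one share from the seed of each endpoint, modulo $n^3$ for the identifier and bitwise for the tape.

Let $f(v)$ be the edge that $v$ outputs. If $v$ outputs no edge or sees a repeated identifier, let $f(v)$ default to its favourite edge. This is a rule of radius $T+1$.

A vertex $v$ and its neighbours have the same views in $\mathcal T$ as in $I_v$. With probability at least $1-2/n$, the identifiers in $I_v$ are distinct and the output on $I_v$ is a stable matching. In that case $v$ does not default, by Lemma 7, and no neighbour outputs the same edge as $v$. Applying this to both endpoints of an edge shows that the error is at most $4/n$.

Lemma 8 now gives $(3D)^{T+1}\log(7D^2)\ge\log(n/4)$. Since $D\ge3$, the left side is at most $D^{2T+4}$, and the theorem follows. ∎

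### 5.2 Proof of Lemma 8

We first show that a rule $f$ of radius $k\ge1$ with error at most $\varepsilon$ yields a rule of radius $k-1$ with error at most $5\varepsilon^{1/(3D)}$. We may assume that $\varepsilon\le1$. Put $\theta=\varepsilon^{1/3}$.

Let $W_v$ consist of the seeds within distance $k-1$ of $v$. For an edge $e=\{u,v\}$, let $W_e=W_u\cup W_v$. Define
$$g(v,e)=\Pr[f(v)=e\mid W_e],\qquad h(v,e)=\Pr[g(v,e)<\theta\mid W_v].$$

Given $W_e$, the choices of $u$ and $v$ depend on disjoint sets of seeds. Hence $\mathbb E[g(u,e)g(v,e)]\le\varepsilon$, and Markov's inequality gives
$$\Pr[g(u,e)\ge\theta\text{ and }g(v,e)\ge\theta]\le\theta.\tag{2}$$

The sets $W_e\setminus W_v$ for the edges $e$ at $v$ are disjoint, so the values $g(v,e)$ are independent given $W_v$. Since $v$ always chooses some edge,
$$\prod_{e\ni v}h(v,e)=\Pr[\,g(v,e)<\theta\text{ for all }e\ni v\mid W_v]\le\sum_{e\ni v}\Pr[f(v)=e,\ g(v,e)<\theta\mid W_v]\le D\theta .$$

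Let $f'(v)$ be the edge that minimises $h(v,e)$, with ties broken by the preferences of $v$. This is a rule of radius $k-1$. As $v$ has at most $D$ edges, the minimum is at most $(D\theta)^{1/D}\le2\theta^{1/D}$. Therefore
$$\Pr[f'(v)=e,\ g(v,e)<\theta]\le2\theta^{1/D}.$$
Using this at both ends of $e$, together with (2), bounds the error of $f'$ by $4\theta^{1/D}+\theta\le5\varepsilon^{1/(3D)}$.

We apply this step $k$ times. Since $3D\ge9$, the accumulated constant is at most $5^{9/8}<7$. We obtain a rule of radius zero with error at most $7\varepsilon^{(3D)^{-k}}$.

Under a rule of radius zero the choices are independent, and each class chooses some one of its edge types with probability at least $1/D$. If this type is an inner edge for some class, then both endpoints choose such an edge with probability at least $D^{-2}$. Otherwise class 1 favours its down edge and class $S$ favours its up edge. Then some class $i$ favours down while class $i+1$ favours up, and the error is again at least $D^{-2}$. ∎
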